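\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,array}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Transient and Robustness Bounds for Switched Linear Systems with a
Random Switching Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study almost sure stability of linear systems that switch among finitely many
modes according to an irreducible Markov chain. Each dwell time has a fixed part
and an exponentially distributed part, either of which may vanish, and invertible
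state jumps are allowed. We prove that over a horizon $T\ge1$ the logarithm of the
norm of the transition matrix overshoots its asymptotic trend by $O(\sqrt T)$ in
the mean. Consequently, perturbations of gain $\delta$, even nonlinear ones, raise
the growth rate by at most $O(1/\log(1/\delta))$. Moreover, all Lyapunov exponents
have modulus of continuity $O(1/\log(1/\delta))$ in the system data and are
Lipschitz in the transition probabilities. The constants, which we do not
evaluate, depend only on the dimension, the number of modes, and bounds on the
data, including a lower bound on the nonzero transition probabilities. No
irreducibility of the matrices and no gap between exponents is assumed. Planar
examples show that the orders $\sqrt T$ and $1/\log(1/\delta)$ are optimal. In
particular, we obtain the optimal modulus in the Avila--Eskin--Viana continuity
theorem for finitely many matrices, in every dimension.
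\end{abstract}

\begin{IEEEkeywords}
Almost sure stability, dwell time, Lyapunov exponent, random switching, robustness.
\end{IEEEkeywords}

\section{Introduction}

A switched linear system follows one of finitely many linear equations at a time,
and a switching signal selects the equation in force \cite{Lib}. For Markov
signals, mean-square stability is characterized by coupled Lyapunov inequalities
\cite{JC}. Xiong, Lam, Shu and Mao \cite{XLSM} extended this characterization to
signals that stay in each mode for a fixed time plus an exponential time. They did
so by replacing the fixed part with a state jump. Their model thus connects
continuous-time Markovian jump systems with random products of matrices.

What one observes on a single run is almost sure stability, which is governed by
the top Lyapunov exponent $\lambda$. For Markovian jump systems, $\lambda<0$ is
equivalent to average contraction over sufficiently many switches \cite{BCD}, and
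to stability of moments of sufficiently small order \cite{FLF}. Sufficient
conditions for robustness are given in \cite{TPBC}. These results do not say how
many switches, which moment, or how much model error corresponds to a given
stability margin.

Even the continuity of $\lambda$ is delicate when the matrices have, or nearly
have, a common invariant subspace. For independent invertible matrices, continuity
and H\"older continuity under irreducibility and contraction hypotheses go back to
\cite{FK,LP}. Continuity without such hypotheses was proved in dimension two in
\cite{BV}, with a Markov version in \cite{MV}, and in all dimensions by Avila,
Eskin and Viana \cite{AEV}. In dimension two, Tall and Viana \cite{TV} obtained
pointwise H\"older and log-H\"older estimates, and Duarte and Klein \cite{DK}
obtained uniform large deviation estimates when the exponents are distinct. The
extension of the estimates of \cite{TV} to arbitrary dimension is proposed in
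\cite[Sec.~1]{AEV}. Recent papers prove pointwise H\"older continuity at a simple
top exponent \cite{Bar,BSTV} and treat semisimple laws whose exponents all
coincide \cite{LV}. For fixed matrices, a simple top exponent is analytic in the
probabilities \cite{Per}.

This paper determines the worst-case orders of magnitude in these questions. We
use the model of \cite{XLSM} with an irreducible mode chain, enlarged by invertible
state jumps and by allowing the random part to vanish. Uniformly over all systems
of given size whose data obey a given bound (Definition~\ref{dfn:b}), a small
stability margin $\varepsilon=-\lambda>0$ has three consequences:
(1) it is visible after $O(\varepsilon^{-2})$ switches;
(2) a moment of order proportional to $\varepsilon$ decays exponentially;
(3) stability survives all perturbations of gain below $e^{-K/\varepsilon}$, for a
constant $K$.
All three orders are attained in the plane. We also prove that data at distance
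$\delta$ have Lyapunov exponents within $K/\log(1/\delta)$ of each other, and that
the dependence on the transition probabilities is Lipschitz, uniformly in the
matrices.

In contrast with the moduli in \cite{LP,TV,DK,Bar,BSTV,LV}, ours holds in every
dimension without a hypothesis on invariant subspaces or on the spectrum, and it is
both uniform and optimal. The proof does not use \cite{AEV}. That paper also covers
compactly supported laws with infinite support, which we do not treat in general.
Our argument is an induction on the dimension. A system at distance $\rho$ from one
with a small invariant family of subspaces imitates that system for about
$\log^2(1/\rho)$ switches. On the other hand, with high probability each of its
trajectories lags behind the fastest one by only $O(\log(1/\rho))$ on the
logarithmic scale. The lag is the square root of the imitation time, so the two
estimates can be joined without loss. We borrow Furstenberg's argument on subspaces
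of maximal mass \cite{Fur}, the stopping time argument of Hoffmann-J{\o}rgensen
\cite{HJ}, and the variance recursion of \cite{MW,PU}.

\textit{Notation:} $\norm{\cdot}$ is the Euclidean norm or the induced matrix
norm, and a superscript $T$ denotes transposition. We write $u^+=\max\set{u,0}$.
The letters $C$ and $c$ denote positive constants that may change from line to
line. Unless stated otherwise, they depend only on the numbers $n,m,b$ introduced
below.

\section{Problem Formulation}

Let $r_0,r_1,\ldots$ be a Markov chain on $\mathcal M=\set{1,\ldots,m}$ with an
irreducible transition matrix $P=(p_{ij})$. Let $\xi_0,\xi_1,\ldots$ be
exponential variables of mean one, independent of each other and of the chain. The
switching times are given by $t_0=0$ and
\[
 \tau_k\triangleq t_{k+1}-t_k=d_{r_k}+\sigma_{r_k}\xi_k .
\]
Here $d_i\ge0$ is the fixed dwell time of mode $i$, and $\sigma_i\ge0$ is the mean
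of its random dwell time. The state $x(t)\in\mathbb R^n$ is left-continuous and
satisfies
\begin{equation}\label{eq:sys}
 \dot x(t)=A_{r_k}x(t)\quad(t_k<t<t_{k+1}),\qquad x(t_k^+)=J_{r_k}x(t_k).
\end{equation}
Its transition matrix is denoted by $\Phi(t,s)$.

\begin{example}
The system of \cite{XLSM} with rate matrix $(\pi_{ij})$ corresponds to $J_i=I$,
$\sigma_i=-1/\pi_{ii}$, $p_{ii}=0$ and $p_{ij}=\sigma_i\pi_{ij}$ for $j\ne i$. If
also $d_i=0$, it is a continuous-time Markovian jump system. The choice $A_i=0$,
$d_i=1$, $\sigma_i=0$ gives Markov products of the matrices $J_i$. These are
independent products when all rows of $P$ are equal.
\end{example}

\begin{definition}\label{dfn:b}
Let $b\ge2$. System \eqref{eq:sys} is \emph{$b$-bounded} if every $J_i$ is
invertible and, for all $i,j$,
\[
 \norm{A_i},\ \norm{J_i},\ \norm{J_i^{-1}}\le b,\qquad
 1/b\le d_i+\sigma_i\le b,\qquad p_{ij}\in\set{0}\cup[1/b,1].
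\]
\end{definition}

Every system with invertible jumps and positive mean dwell times is $b$-bounded for
some $b$. Almost surely $t_k/k\to\bar\tau\in[1/b,b]$, the stationary mean dwell
time. Since $e^{ud_i}(1+u\sigma_i)\ge1+u/b$, we also have
\begin{equation}\label{eq:laplace}
 \E e^{-ut_k}\le(1+u/b)^{-k},\qquad u\ge0 .
\end{equation}
The Lyapunov exponents $\lambda=\lambda_1\ge\cdots\ge\lambda_n$ are the almost
sure exponential growth rates of the singular values of $\Phi(t,0)$. They exist and
are nonrandom by \cite{FKe}, applied to exterior powers at the switching times. They
do not depend on $r_0$, because the stationary distribution charges every mode.

\begin{definition}
System \eqref{eq:sys} is \emph{almost surely stable with margin} $\varepsilon>0$
if $\lambda\le-\varepsilon$. Its \emph{overshoot} on $[0,T]$ is
\[
 \mathcal G(T)\triangleq\sup_{0\le s\le t\le T}
 \set{\log\norm{\Phi(t,s)}-\lambda(t-s)} .
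\]
\end{definition}

\begin{remark}
Neither the invertibility nor the lower bound on the nonzero $p_{ij}$ can simply be
dropped. The exponent can be discontinuous at singular matrices
\cite[Sec.~1]{AEV}, and also when a probability tends to zero \cite{Kif}.
\end{remark}

\section{Stability Analysis}

The analysis has four steps. We first sample the system at its switching times.
Next we show that trajectories escape from slow directions unless there is a small
invariant family of subspaces. We then bound the overshoot of the sampled system by
induction on the dimension. Finally, we derive the results for
system~\eqref{eq:sys}.

\subsection{The Sampled System}

With $B_i=\sigma_iA_i$ and $F_i=e^{A_id_i}J_i$, the states $x_k=x(t_k)$ satisfy
\begin{equation}\label{eq:samp}
 x_{k+1}=M_kx_k,\qquad M_k=e^{B_{r_k}\xi_k}F_{r_k}.
\end{equation}
This is the state-jump representation of \cite{XLSM}. We now regard
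$\theta=(B_i,F_i)_i$ as a free parameter in the compact semialgebraic set
\[
 \Theta=\set{\theta:\ \norm{B_i},\norm{F_i},\norm{F_i^{-1}}\le b
 \text{ for all }i},
\]
with the Euclidean distance. Let $\mathcal S(n,m,b)$ be the class of
$n$-dimensional systems \eqref{eq:samp} with at most $m$ modes, with
$\theta\in\Theta$, and with an irreducible $P$ whose nonzero entries are at least
$1/b$. Sampling a $b$-bounded system gives a member of $\mathcal S(n,m,b')$, where
$b'$ depends only on $b$.

Fix a member of $\mathcal S(n,m,b)$ and take $\norm{x_0}=1$. Put
$\Psi(l,k)=M_{l-1}\cdots M_k$ and $w_k=b(1+\xi_k)$, so that
$\log\norm{M_k^{\pm1}}\le w_k$. The limit
$\gamma=\lim_l l^{-1}\log\norm{\Psi(l,0)}$ exists almost surely and in the mean,
and $|\gamma|\le2b$. For a system obtained from \eqref{eq:sys}, we have
$\gamma=\lambda\bar\tau$.

The process $y_k=(r_k,x_k/\norm{x_k})$ is Markov with respect to the filtration
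$\mathcal F_k$ generated by $r_0,\ldots,r_k$ and $\xi_0,\ldots,\xi_{k-1}$. All
probability estimates below hold for every initial value $y=y_0$. We write
$[U]_q=\sup_y(\E_y|U|^q)^{1/q}$. For $|\alpha|\le2b$ and $k\le l$, define
\begin{align*}
 X_\alpha(k,l)&=\log\norm{\Psi(l,k)}-\alpha(l-k),&
 G_\alpha(k,l)&=\max_{k\le k'\le l'\le l}X_\alpha(k',l'),\\
 S_\alpha(k,l)&=\log(\norm{x_l}/\norm{x_k})-\alpha(l-k),&
 I_\alpha(k,l)&=\max_{k\le l'\le l}\set{-S_\alpha(k,l')},\\
 Z(k,l)&=X_\alpha(k,l)-S_\alpha(k,l),&
 Z^*(k,l)&=\max_{k\le l'\le l}Z(k,l').
\end{align*}
The subscript is omitted when $\alpha=\gamma$. The quantity $Z\ge0$ does not depend
on $\alpha$. It is the lag of the trajectory behind the fastest one. Over adjacent
intervals, $S_\alpha$ is additive, while $X_\alpha$ and $Z$ are subadditive.

Call a family of nonnegative $\mathcal F_l$-measurable variables $H(k,l)$ a
\emph{gauge} if $H(k,l)$ is the time shift by $k$ of $H(0,l-k)$, is nondecreasing
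in $l$, and satisfies
\[
 H(k,k)=0,\qquad H(k,l')\le H(k,l)+H(l,l'),\qquad H(k,k+1)\le\beta(1+\xi_k)
\]
for $k\le l\le l'$ and a constant $\beta>0$. The families $G_\alpha$,
$G_\alpha+I_\alpha$ and $Z^*$ are gauges with $\beta=6b$. Lemma~\ref{lem:gauge} in
the Appendix bounds the moments of a gauge in terms of its median. It involves the
absolute constant
\[
 R\triangleq2^{72}.
\]

\begin{lemma}\label{lem:mean}
For all $L\ge1$ and all $y$,
\[
 [X(0,L)]_1\le2[G(0,L)]_1+C,\qquad |\E_yS(0,L)|\le[Z(0,L)]_1+C .
\]
\end{lemma}

\begin{IEEEproof}
Let $\nu$ be the hitting time of a given mode. It is independent of the $\xi_k$,
and $\E\nu\le mb^m$. The identity
$\Psi(\nu+L,\nu)\Psi(\nu,0)=\Psi(\nu+L,L)\Psi(L,0)$ gives
\[
 |X(\nu,\nu+L)-X(0,L)|\le\sum_{k<\nu}(w_k+w_{L+k}).
\]
The mean $\E_yX(0,L)$ depends only on the initial mode, so it varies by at most $C$
as $y$ varies. For every $j\ge1$, the Markov property gives
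\[
 j\inf_y\E_yS(0,L)\le\E X(0,jL)\le j\max_y\E_yX(0,L),
\]
and the middle term is $o(j)$. Hence $\inf_y\E_yS(0,L)\le0\le\max_y\E_yX(0,L)$. It
follows that
\[
 -C\le\E_yX(0,L)\le[Z(0,L)]_1+C
\]
for all $y$. Now use $|X|=2X^+-X\le2G-X$ and $S=X-Z$.
\end{IEEEproof}

The next lemma gives the time during which a system imitates a nearby one.

\begin{lemma}\label{lem:comp}
Consider two members of $\mathcal S(n,m,b)$ with the same $P$ and with parameters
$\theta,\theta'$ at distance at most $\delta\in(0,1/2]$. Mark the quantities of the
second by primes, and suppose that $[G'(0,L)]_4\le K_0\sqrt L$ for all $L$. Then
there is an integer $L_0\ge1$ with $\log(1/\delta)\le C\sqrt{L_0}$ such that, for
$1\le L\le L_0$,
\begin{equation}\label{eq:comp}
 \Pr\set{G_{\gamma'}(0,L)\le C\sqrt L,\ \ X_{\gamma'}(0,L)\ge-C\sqrt L}\ge3/4 .
\end{equation}
Here $C$ may also depend on $K_0$.
\end{lemma}

\begin{IEEEproof}
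Drive both systems by the same $(r_k,\xi_k)$. Put
$\epsilon_k=e^{-\gamma'}\norm{M_k-M_k'}$, so that
$\epsilon_k\le C\delta e^{2b\xi_k}$. Let $h=C_1\sqrt L$. If $C_1\ge1$ is large
enough, each of the events
\[
 G'(0,L)\le h,\qquad X'(0,L)\ge-h,\qquad \sum_{k<L}\epsilon_k\le\delta e^h
\]
has probability at least $11/12$. For the first two, use Markov's inequality and
Lemma~\ref{lem:mean}. For the third, use
$\Pr\set{\max_{k<L}\xi_k>\log(12L)}\le1/12$.

On the intersection of these events, expand the product of the factors
$M_j'+(M_j-M_j')$. After normalization by $e^{-\gamma'}$ per step, every stretch of
unperturbed factors has norm at most $e^h$. Thus, for $0\le k\le l\le L$,
\[
 e^{-\gamma'(l-k)}\norm{\Psi(l,k)-\Psi'(l,k)}
 \le e^h\left(\exp(\delta e^{2h})-1\right).
\]
If $4\delta e^{4h}\le1$, the right side is at most $e^{-h}/2$. Then
$G_{\gamma'}(0,L)\le h+1$ and $X_{\gamma'}(0,L)\ge-h-1$.

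Take $L_0=\lfloor\log^2(1/\delta)/(8C_1)^2\rfloor$ if this number is positive. In
that case $\delta\le e^{-8}$ and $e^{4h}\le\delta^{-1/2}$ for $L\le L_0$, so the
condition holds. Otherwise take $L_0=1$, for which \eqref{eq:comp} follows from
$|X_{\gamma'}(0,1)|\le3w_0$.
\end{IEEEproof}

\subsection{Invariant Families and Escape from Slow Directions}

An \emph{invariant family} is a finite nonempty set $\mathcal W$ of pairs $(i,W)$,
where $i$ is a mode and the $W$ are subspaces of a common dimension in
$\set{1,\ldots,n-1}$, such that
\[
 (i,W)\in\mathcal W,\ \ p_{ij}>0\quad\Longrightarrow\quad
 B_iF_iW\subset F_iW,\ \ (j,F_iW)\in\mathcal W .
\]
This notion depends on $P$ only through its graph. The following lemma is a
finite-time form of an argument in \cite{Fur}.

\begin{lemma}\label{lem:exact}
Let $0<\eta<1$. There are an integer $N$ and a bounded random integer $\kappa\ge0$,
independent of $(r_k,\xi_k)_k$, with the following property. If a member of
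$\mathcal S(n,m,b)$ has no invariant family with at most $N$ elements, then
\[
 \Pr\set{u_{r_\kappa}^Tx_\kappa=0}\le\eta
\]
for every choice of unit vectors $u_i$, one for each mode. The number $N$ and the
law of $\kappa$ depend only on $n,m,b,\eta$.
\end{lemma}

\begin{IEEEproof}
Put $f_\kappa(i,W)=\Pr\set{\Psi(\kappa,0)W\subset u_{r_\kappa}^\perp\mid r_0=i}$.
We show by downward induction on $q$ that, for every $\eta$, one can choose $N$ and
$\kappa$ so that $f_\kappa(i,W)\le\eta$ whenever $\dim W\ge q$. The case $q=1$ is
the lemma. For $q=n$ the function vanishes, by invertibility.

Let $q<n$ and $\ell=\lceil4/\eta\rceil$. Take $N'$ and $\kappa'$ for dimension
$q+1$ and probability $\ell^{-2}$. Set $N=\max\set{N',m\ell}$, and choose an integer
$t$ with $(2b)^{N+1}/t<\eta/2$. Let $\kappa$ be $\kappa'$ plus an independent
uniform variable on $\set{0,\ldots,t-1}$. In terms of the Markov operator
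$\mathcal Tg(i,W)=\E\set{g(r_1,M_0W)\mid r_0=i}$,
\[
 f\triangleq f_\kappa=\frac1t\sum_{j<t}\mathcal T^jf_{\kappa'} .
\]
Thus $|\mathcal Tf-f|\le1/t$, and $f\le\ell^{-2}$ in dimensions greater than $q$.

Call $(i,W)$ \emph{heavy} if $\dim W=q$ and $f(i,W)>\eta/2$. For distinct
$q$-dimensional $W$ and $W'$, the events defining $f(i,W)$ and $f(i,W')$ intersect
with probability $f(i,W+W')\le\ell^{-2}$. If one mode had $\ell$ heavy pairs, the
union of their events would have probability at least $\ell\eta/2-1/2>1$. So there
are fewer than $N$ heavy pairs.

Suppose that $f>\eta$ somewhere in dimension $q$. Then $f$ attains its maximum
$\varphi>\eta$ in that dimension at a heavy pair. Put $\epsilon_j=(2b)^j/t$. Assume
that $\dim W=q$ and $f(i,W)\ge\varphi-\epsilon_j$ with $j\le N$. Then
$\mathcal T(\varphi-f)(i,W)\le2\epsilon_j$. Since $\varphi-f\ge0$ in dimension $q$,
every $i'$ with $p_{ii'}>0$ satisfies
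\[
 \E\set{\varphi-f(i',e^{B_i\xi_0}F_iW)}\le2b\epsilon_j=\epsilon_{j+1}<\eta/2 .
\]
Hence $(i',e^{B_i\xi_0}F_iW)$ is heavy with positive probability. There are
finitely many heavy pairs, so the subspace $e^{B_i\xi}F_iW$ is constant on a set of
$\xi$ of positive measure. By analyticity it is constant for all $\xi$. Therefore
$B_iF_iW\subset F_iW$ and $f(i',F_iW)\ge\varphi-\epsilon_{j+1}$.

Let $\mathcal W_j$ consist of the pairs reached from the maximizing pair by at most
$j$ moves $(i,W)\mapsto(i',F_iW)$ with $p_{ii'}>0$. We have shown that
$\mathcal W_0\subset\cdots\subset\mathcal W_N$ contain only heavy pairs. Hence
$\mathcal W_j=\mathcal W_{j+1}$ for some $j<N$. This set is an invariant family
with fewer than $N$ elements, which is a contradiction.
\end{IEEEproof}

From now on fix $\eta=1/(12R)$ and the corresponding $N$ and $\kappa$. Fix also the
graph of $P$. There are finitely many graphs, so constants may depend on it. Let
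$Y\subset\Theta$ be the set of parameters that admit an invariant family with at
most $N$ elements.

The set $Y$ is compact and semialgebraic. To see this, list the pairs, allowing
repetitions, and represent the subspaces by orthogonal projections. There are
finitely many ways to specify their dimension, their modes and their successors.
For each of these, invariance is a system of polynomial equations on a compact
semialgebraic set. Projection to $\Theta$ preserves both properties. Define
\[
 \rho(\theta)=\min\set{1/e,\dist(\theta,Y)},
\]
with $\rho=1/e$ if $Y$ is empty.

We use the {\L}ojasiewicz inequality in the following form
\cite[Cor.~2.6.7]{BCR}. If $\psi$ and $\rho$ are continuous semialgebraic functions
on a compact semialgebraic set, and $\rho$ vanishes wherever $\psi$ does, then
$|\rho|^{a}\le C|\psi|$ for some positive constants $a$ and $C$.

\begin{lemma}\label{lem:escape}
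For every $\theta\in\Theta\setminus Y$ and every $L\ge0$,
\[
 \Pr\set{Z(0,L)>C\log(1/\rho(\theta))}\le\frac1{4R}.
\]
\end{lemma}

\begin{IEEEproof}
Let $s\ge1$ be an integer bound for $\kappa$. For a path
$\omega=(i_0,\ldots,i_t)$ in the graph with $t\le s$, unit vectors $u=(u_i)$ and a
unit vector $x$, put
\[
 a_\omega(\theta,u,x)=\max_{0\le k_0,\ldots,k_{t-1}<n}
 \left|u_{i_t}^TB_{i_{t-1}}^{k_{t-1}}F_{i_{t-1}}\cdots B_{i_0}^{k_0}F_{i_0}x\right|.
\]
Given $(r_0,\ldots,r_\kappa)=\omega$ and $x_0=x$, the variable
$u_{r_\kappa}^Tx_\kappa$ is a function $f$ of the kind considered in
Lemma~\ref{lem:small} in the Appendix, with $\norm f_*=a_\omega$. In particular, it
vanishes if $a_\omega=0$.

Call a set $\mathcal E$ of such paths \emph{large} if
$\Pr\set{(r_0,\ldots,r_\kappa)\in\mathcal E}>\eta$ for some initial mode and some
admissible $P$ with the given graph. There are finitely many large sets, so
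\[
 \psi(\theta)=\min_{\mathcal E\text{ large}}\ \min_{u,x}\
 \max_{\omega\in\mathcal E}a_\omega(\theta,u,x)
\]
is continuous and semialgebraic. By Lemma~\ref{lem:exact}, $\psi(\theta)=0$ implies
$\theta\in Y$. Hence $\psi\ge c\rho^a$. For fixed $\theta,u,x$, the set of paths
with $a_\omega<\psi(\theta)$ is not large. Applying Lemma~\ref{lem:small} on each of
the other paths gives
\begin{equation}\label{eq:anti}
 \Pr\set{|u_{r_\kappa}^Tx_\kappa|<c\rho^a}\le2\eta .
\end{equation}

Let $v$ be a unit right singular vector for the largest singular value of
$\Psi(\kappa+L,\kappa)$, chosen as a measurable function of that matrix. Given
$\kappa$ and the history up to time $\kappa$, the law of $v$ depends only on
$r_\kappa$. So $(v,x_\kappa)$ has the law of $(u_{r_\kappa},x_\kappa)$ for random
unit vectors $u_i$ that are independent of $\kappa$ and of the history. Therefore
\eqref{eq:anti} also holds for $v^Tx_\kappa$. Since
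$\norm{x_{\kappa+L}}\ge\norm{\Psi(\kappa+L,\kappa)}\,|v^Tx_\kappa|$, we have
\[
 Z(0,\kappa+L)\le\log\norm{\Psi(\kappa,0)}-\log|v^Tx_\kappa| .
\]
Moreover, $|Z(0,k+1)-Z(0,k)|\le2w_k$. Thus
\[
 Z(0,L)\le-\log|v^Tx_\kappa|+\sum_{k<s}(w_k+2w_{L+k}).
\]
The sum exceeds $6bs/\eta$ with probability at most $\eta$. The lemma follows,
because $3\eta=1/(4R)$ and $\log(1/\rho)\ge1$.
\end{IEEEproof}

\subsection{Overshoot of the Sampled System}

\begin{proposition}\label{prop:core}
For all $n,m,b$ there is a constant $C$ such that every member of
$\mathcal S(n,m,b)$ satisfies
\[
 [G(0,L)]_4\le C\sqrt L,\qquad L\ge1 .
\]
\end{proposition}

\begin{IEEEproof}
We use induction on $n$, for all $m$ simultaneously. For $n=1$ the set $Y$ is
empty, and the argument below uses no induction hypothesis.

\emph{Case 1: $\theta\in Y$.} Let $\mathcal W$ be an invariant family with at most
$N$ elements and with subspaces of dimension $q$. The moves $(i,W)\mapsto(j,F_iW)$
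with probabilities $p_{ij}$ define a Markov chain $(r_k,W_k)$ on $\mathcal W$.
Restrict it to a closed irreducible class. Since $P$ is irreducible, this class
contains a pair over every mode.

For each $W$ choose an orthogonal matrix $U_W$ whose first $q$ columns span $W$. For
a state $(i,W)$ with $W'=F_iW$, both $U_{W'}^TF_iU_W$ and $U_{W'}^TB_iU_{W'}$ are
block upper triangular. Hence the matrices $U_{W_{k+1}}^TM_kU_{W_k}$ form a block
triangular system of type \eqref{eq:samp}. Its diagonal blocks are members of
$\mathcal S(q,N,b)$ and $\mathcal S(n-q,N,b)$, and their exponents are at most
$\gamma$. Let $G^{(1)}$ and $G^{(2)}$ be their overshoots.

The off-diagonal block of a product of at most $L$ factors is a sum of at most $L$
terms. Each term consists of one off-diagonal block between two products of
diagonal blocks. Therefore
\[
 G(0,L)\le G^{(1)}(0,L)+G^{(2)}(0,L)+3\max_{k<L}w_k+\log(L+2).
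\]
Since $[\max_{k<L}w_k]_4\le CL^{1/4}$, the induction hypothesis gives
$[G(0,L)]_4\le K_0\sqrt L$ on $Y$, with $K_0$ depending only on $n,m,b$.

\emph{Case 2: $\theta\notin Y$.} Write $\rho=\rho(\theta)>0$. If $\rho<1/e$, apply
Lemma~\ref{lem:comp} with a nearest point $\theta'\in Y$. Otherwise put $L_0=1$ and
$\gamma'=0$. In both situations \eqref{eq:comp} holds for $L\le L_0$, and
$\log(1/\rho)\le C\sqrt{L_0}$. Lemma~\ref{lem:escape} thus gives
\begin{equation}\label{eq:lag}
 \Pr\set{Z(0,L)>C\sqrt{L_0}}\le\frac1{4R}\qquad\text{for every }L\ge0 .
\end{equation}

We first treat horizons up to $L_0$. For $l\le L_0$,
\[
 -S_{\gamma'}(0,l)=S_{\gamma'}(l,L_0)-S_{\gamma'}(0,L_0)
 \le G_{\gamma'}(0,L_0)+Z(0,L_0)-X_{\gamma'}(0,L_0).
\]
By \eqref{eq:comp} and \eqref{eq:lag}, the gauge $H=G_{\gamma'}+I_{\gamma'}$
satisfies $H(0,L_0)\le C\sqrt{L_0}$ with probability at least $1/2$.
Lemma~\ref{lem:gauge}(a) gives $[H(0,L_0)]_4\le C\sqrt{L_0}$. Since
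$-I_{\gamma'}\le S_{\gamma'}\le X_{\gamma'}\le G_{\gamma'}$, subadditivity yields
$\E|X_{\gamma'}(0,jL_0)|\le jC\sqrt{L_0}$. Letting $j\to\infty$, we obtain
\begin{equation}\label{eq:gamma}
 |\gamma-\gamma'|\le C/\sqrt{L_0}.
\end{equation}
For $L\le L_0$, \eqref{eq:comp} and Lemma~\ref{lem:gauge}(a) give
$[G_{\gamma'}(0,L)]_4\le C\sqrt L$. By \eqref{eq:gamma}, the proposition holds for
these $L$.

For longer horizons, put $L_j=R^jL_0$ and
\[
 z_j=[Z^*(0,L_j)]_4,\qquad s_j=[S(0,L_j)]_2,\qquad g_j=[G(0,L_j)]_4 .
\]
The bound on $H$, the inequality $Z^*\le H$ and \eqref{eq:gamma} show that
$z_0,s_0,g_0\le C\sqrt{L_0}$. We estimate the three sequences in turn. Each time we
split $[0,L_{j+1}]$ into $R$ blocks of length $L_j$.

First, subadditivity of $Z$ gives
\[
 Z^*(0,L_{j+1})\le\max_{k<R}Z(0,kL_j)+\max_{k<R}Z^*(kL_j,(k+1)L_j).
\]
By \eqref{eq:lag}, the first maximum exceeds $C\sqrt{L_0}$ with probability at most
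$1/4$. Lemma~\ref{lem:gauge}(b) gives
$z_{j+1}\le R^{1/3}z_j+C(j+1)\sqrt{L_0}$. Hence
\begin{equation}\label{eq:z}
 z_j\le CR^{j/3}\sqrt{L_0}=CR^{-j/6}\sqrt{L_j}.
\end{equation}

Second, $S(0,L_{j+1})$ is the sum of the $R$ block increments of $S$. By
Lemma~\ref{lem:mean}, the conditional mean of each increment given the past is at
most $z_j+C$ in absolute value. After these means are subtracted, the increments are
orthogonal and have $L^2$ norm at most $s_j$. So
$s_{j+1}\le\sqrt R\,s_j+R(z_j+C)$, and \eqref{eq:z} gives
\[
 \frac{s_{j+1}}{\sqrt{L_{j+1}}}\le\frac{s_j}{\sqrt{L_j}}+CR^{-j/6}.
\]
The errors are summable, so $s_j\le C\sqrt{L_j}$.

Third, every subinterval consists of whole blocks and at most two partial blocks.
Therefore
\[
 G(0,L_{j+1})\le\sum_{k<R}|X(kL_j,(k+1)L_j)|+2\max_{k<R}G(kL_j,(k+1)L_j).
\]
Since $X=S+Z$, the sum has mean at most $R(s_j+z_j)\le C\sqrt{L_j}$. Markov's
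inequality and Lemma~\ref{lem:gauge}(b) give $g_{j+1}\le R^{1/3}g_j+C\sqrt{L_j}$.
Hence $g_j\le C\sqrt{L_j}$. Monotonicity of $G(0,L)$ extends this bound to all
$L\ge L_0$. None of the constants depends on $\theta$ or $L_0$, so the induction is
complete.
\end{IEEEproof}

\subsection{Stability Results}

In the following theorems, $K$ is a constant that depends only on $n$, $m$ and $b$.
The initial mode is arbitrary.

\begin{theorem}\label{thm:over}
Every $b$-bounded system \eqref{eq:sys} satisfies
\begin{align}
 \E e^{p\,\mathcal G(T)}&\le4e^{Kp^2T},&&0<p\le1/K,\quad T\ge0,\label{eq:mgf}\\
 \E\bigl|\log\norm{\Phi(t_L,0)}-\lambda t_L\bigr|&\le K\sqrt L,&&L\ge1 .
 \label{eq:hor}
\end{align}
\end{theorem}

\begin{IEEEproof}
Replacing $A_i$ by $A_i-\lambda I$ multiplies $\Phi(t,s)$ by $e^{-\lambda(t-s)}$.
Since $|\lambda|\le C$, we may assume, after enlarging $b$, that
$\lambda=\gamma=0$. Then \eqref{eq:hor} follows from Proposition~\ref{prop:core}
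and Lemma~\ref{lem:mean}.

The family
\begin{equation}\label{eq:ghat}
 \widehat G(k,l)=\sup_{t_k\le s\le t\le t_l}\log\norm{\Phi(t,s)}
\end{equation}
is a gauge with $\beta=C$, and
$\widehat G(0,L)\le G(0,L)+2\max_{k<L}\widehat G(k,k+1)$. Hence
$[\widehat G(0,L)]_1\le C\sqrt L$. By Lemma~\ref{lem:gauge}(a), there is $C_2$ such
that
\[
 \E_y\exp\left(\widehat G(0,L)/(C_2\sqrt L)\right)\le4,\qquad L\ge1 .
\]
Given $p\le1/(2C_2)$, choose $L=\lfloor(2C_2p)^{-2}\rfloor$. Subadditivity and the
Markov property give $\E e^{2p\widehat G(0,jL)}\le4^j$.

Let $\nu$ be the least $j\ge1$ with $t_{jL}\ge T$. Use \eqref{eq:laplace} with
$u=15b/L$. Since $(1+15/L)^L\ge16$,
\[
 \Pr\set{\nu=j}\le\Pr\set{t_{(j-1)L}\le T}\le e^{15bT/L}\,16^{-(j-1)} .
\]
By the Cauchy--Schwarz inequality,
\[
 \E e^{p\,\mathcal G(T)}\le\sum_{j\ge1}2^j\Pr\set{\nu=j}^{1/2}\le4e^{8bT/L}.
\]
Since $1/L\le8C_2^2p^2$, this proves \eqref{eq:mgf}.
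\end{IEEEproof}

\begin{remark}
Jensen's inequality and \eqref{eq:mgf} with $p=1/(K\sqrt T)$ give
$\E\mathcal G(T)\le C\sqrt T$ for $T\ge1$. By \eqref{eq:hor},
\[
 \left|\frac{\E\log\norm{\Phi(t_L,0)}}{\E t_L}-\lambda\right|\le\frac{bK}{\sqrt L}.
\]
So if $|\lambda|\ge\varepsilon$, then $\E\log\norm{\Phi(t_L,0)}$ has the sign of
$\lambda$ for every $L>(bK/\varepsilon)^2$. This bounds the number of switches in an
average contraction test such as that of \cite{BCD}. If $\lambda\le-\varepsilon$
with $\varepsilon\le2$, then \eqref{eq:mgf} with $p=\varepsilon/(2K)$ gives
\[
 \E\norm{x(t)}^p\le4e^{-p\varepsilon t/2}\norm{x(0)}^p .
\]
The system is then stochastically stable in the sense of \cite{XLSM}, with the
square replaced by the $p$th power.
\end{remark}

Call $z$ a \emph{$\delta$-perturbed trajectory} if it is left-continuous, is
absolutely continuous between switches, and satisfies
\[
 \norm{\dot z(t)-A_{r_k}z(t)}\le\delta\norm{z(t)}\ \text{ a.e. on }(t_k,t_{k+1}),
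 \qquad
 \norm{z(t_k^+)-J_{r_k}z(t_k)}\le\delta\norm{z(t_k)} .
\]
The perturbation may be nonlinear and time-varying. It may also depend on the future
of the switching signal.

\begin{theorem}\label{thm:rob}
Let system \eqref{eq:sys} be $b$-bounded, and let $0<\delta\le1/2$. With probability
one, all $\delta$-perturbed trajectories satisfy
\[
 \limsup_{t\to\infty}\frac1t\log\norm{z(t)}\le\lambda+\frac K{\log(1/\delta)} .
\]
In particular, if the system has margin $\varepsilon$ and
$\delta<e^{-K/\varepsilon}$, they all tend to zero exponentially.
\end{theorem}

\begin{IEEEproof}
As before, assume that $\lambda=0$, and let $\widehat G$ be as in \eqref{eq:ghat}.
Variation of constants and Gronwall's inequality give
$\norm{z(t)}\le e^{V(k,l)}\norm{z(t_k)}$ for $t_k\le t\le t_l$, where
\[
 V(k,l)=\widehat G(k,l)+b\delta e^{\widehat G(k,l)}(t_l-t_k+l-k).
\]
For $l=k+1$, the same bound holds with $\beta(1+\xi_k)$ in place of $V$, for a
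suitable $\beta=C$. Replace $V(k,k+1)$ by the smaller of these two numbers.

Let $H(k,l)$ be the minimum of $\sum_jV(k_j,k_{j+1})$ over all integer partitions
$k=k_0<\cdots<k_q=l$. Then $H$ is a gauge, and every $\delta$-perturbed trajectory
satisfies $\norm{z(t)}\le e^{H(0,l)}\norm{z(0)}$ for $t\le t_l$.

With probability at least $1/2$, we have both $\widehat G(0,L)\le C\sqrt L$ and
$t_L\le4bL$. On this event,
\[
 H(0,L)\le V(0,L)\le C\sqrt L+\delta e^{C_3\sqrt L}
\]
for a constant $C_3$. Take
$L=\max\set{1,\lfloor\log^2(1/\delta)/C_3^2\rfloor}$. The last term is then bounded
by a constant, so Lemma~\ref{lem:gauge}(a) gives $[H(0,L)]_4\le C\sqrt L$. Sum over
consecutive blocks of length $L$, and apply the strong law for martingale
differences with bounded variances. Almost surely,
\[
 \limsup_{l\to\infty}H(0,l)/l\le C/\sqrt L\le C/\log(1/\delta).
\]
Since $t_l/l\to\bar\tau\ge1/b$, the theorem follows.
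\end{IEEEproof}

\begin{theorem}\label{thm:mod}
Consider two $b$-bounded systems with the same $n$ and $m$, and mark the data of the
second by primes. The following hold for every $j\in\set{1,\ldots,n}$.

(a) Suppose that $A_i=A_i'$ and $J_i=J_i'$ for all $i$. If
$(d_i,\sigma_i)=(d_i',\sigma_i')$, put $\Delta_i=0$. For every other mode, assume
that $\sigma_i,\sigma_i'>0$ and put
$\Delta_i=|\log(\sigma_i/\sigma_i')|+(|d_i-d_i'|/\sigma_i)^{1/2}$. Then
\[
 |\lambda_j-\lambda_j'|\le K\Bigl(\max_{i,k}|p_{ik}-p_{ik}'|+\max_i\Delta_i\Bigr).
\]

(b) Suppose that each of the data $A_i,J_i,d_i,\sigma_i,p_{ik}$ differs from its
primed version by at most $\delta\in(0,1/2]$. Then
\[
 |\lambda_j-\lambda_j'|\le\frac K{\log(1/\delta)} .
\]
\end{theorem}

\begin{IEEEproof}
The $j$th exterior power of $\Phi$ is the transition matrix of another system of
type \eqref{eq:sys}. That system is $C$-bounded, its matrices are Lipschitz
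functions of the original ones, and its top exponent is
$\lambda_1+\cdots+\lambda_j$. It therefore suffices to treat $j=1$.

(a) We use the Hellinger distance $(1-\int\sqrt{d\mu\,d\mu'})^{1/2}$, where the
integral is called the affinity. Let $h$ be the largest, over $i$, of the distances
between the two laws of $(\tau_0,r_1)$ given $r_0=i$. Changing $d_i$ alone gives
dwell time laws with affinity $e^{-|d_i-d_i'|/(2\sigma_i)}$. Changing $\sigma_i$
alone gives affinity $1/\cosh(\frac12\log(\sigma_i/\sigma_i'))$. Also,
$|\sqrt{p_{ik}}-\sqrt{p_{ik}'}|\le\sqrt b\,|p_{ik}-p_{ik}'|$. Hence
\[
 h\le C\Bigl(\max_{i,k}|p_{ik}-p_{ik}'|+\max_i\Delta_i\Bigr),
\]
and it remains to prove that $|\lambda-\lambda'|\le Ch$. This is clear if $h=0$ or
$32h^2>1$.

Otherwise let $L=\lfloor1/(32h^2)\rfloor$. Start both signals in the same mode. The
laws of their first $L$ sojourns have affinity at least $(1-h^2)^L$. Their total
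variation distance is thus at most $h\sqrt{2L}\le1/4$. By \eqref{eq:hor}, the events
\[
 \bigl|\log\norm{\Phi(t_L,0)}-\lambda t_L\bigr|\le C\sqrt L,\qquad
 \bigl|\log\norm{\Phi(t_L,0)}-\lambda't_L\bigr|\le C\sqrt L
\]
have probabilities at least $7/8$ and $5/8$, respectively, under the first law. By
\eqref{eq:laplace} with $u=7b$, the event $t_L\ge L/(8b)$ has probability at least
$2/3$. The three events intersect, so $|\lambda-\lambda'|\le C/\sqrt L\le Ch$.

(b) By part (a), we may first replace $P'$ by $P$, at a cost of $C\delta$. The
sampled parameters are then at distance at most $C\delta$. Since the exponents are
bounded, we may assume that $C\delta\le\sqrt\delta\le1/2$. By
Proposition~\ref{prop:core}, Lemma~\ref{lem:comp} applies with $\sqrt\delta$ in
place of $\delta$. It provides $L_0\ge c\log^2(1/\delta)$ such that
$|X_{\gamma'}(0,L_0)|\le C\sqrt{L_0}$ with probability at least $3/4$. By
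Proposition~\ref{prop:core} and Lemma~\ref{lem:mean}, the same is true of
$|X_\gamma(0,L_0)|$. Hence
\[
 |\gamma-\gamma'|\le C/\sqrt{L_0}\le C/\log(1/\delta).
\]
Finally, $\lambda=\gamma/\bar\tau$ and $\lambda'=\gamma'/\bar\tau'$, where
$\bar\tau,\bar\tau'\ge1/b$ and $|\bar\tau-\bar\tau'|\le2\delta$.
\end{IEEEproof}

\begin{remark}
Take $A_i=0$, $d_i=1$, $\sigma_i=0$ and $p_{ik}=p_k>0$. Theorem~\ref{thm:mod} then
concerns independent products of $m$ invertible matrices. On every compact set of
matrices and positive weights, it gives
\[
 |\lambda_j-\lambda_j'|\le\frac K{\log(1/\delta)}+K\max_k|p_k-p_k'|
 \qquad\text{if }\max_k\norm{J_k-J_k'}\le\delta\le\tfrac12 .
\]
This is a quantitative form of \cite[Theorem~A]{AEV}.
\end{remark}

\section{Illustrative Example}

Two planar systems show that the orders in Theorems~\ref{thm:over},
\ref{thm:rob} and \ref{thm:mod}(b) cannot be improved. Logarithmic singularities of
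this kind are known from disordered Ising chains \cite{DH,CGG}; we include a short
verification. Let
\[
 D=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
 \Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
and let $J_i=I$. The other data are listed in Table~\ref{tab:ex}, where $d\ge0$ is
fixed. We write $\lambda(\delta)$ for the top exponent.

\begin{table}[hbt]
\centering
\caption{Two systems depending on a small parameter $\delta\ge0$}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|c|}
\hline
Case & $A_i$ & $d_i$ & $\sigma_i$ & Nonzero $p_{ij}$\\ \hline
1 & $D+\delta\Sigma,\ -D+\delta\Sigma$ & $d,\ d$ & $1$ & $p_{12}=p_{21}=1$\\ \hline
2 & $D,\ -D,\ \Sigma,\ -\Sigma$ & $1,\ 1,\ 1+\delta,\ 1$ & $0$ &
$p_{13}=p_{23}=p_{34}=1,\ p_{41}=p_{42}=1/2$\\ \hline
\end{tabular}
\end{table}

Case 1 belongs to the model of \cite{XLSM}. For $\delta=0$ and even $L$, we have
$\log\norm{\Phi(t_L,0)}=|U_L|$, where $U_L=\sum_{k<L}(-1)^k\xi_k$. Hence
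$\lambda(0)=0$, while $\E|U_L|\ge c\sqrt L$ by the central limit theorem. So the
order in \eqref{eq:hor} is attained. If also $d=0$, the $p$th moment of a diagonal
entry of $\Phi(t,0)$ grows at the rate $\sqrt{1+p^2}-1$, the top eigenvalue of
$pD+\Sigma-I$. So the order $p^2$ in \eqref{eq:mgf} is attained as well.

Now let $\delta>0$ be small. The matrices $A_i+I$ are entrywise nonnegative. The
transition matrix over $L$ sojourns therefore dominates its value at $\delta=0$
entrywise, and the logarithm of the larger diagonal entry of the latter has the law
of $|U_L|$. Also, every entry of $e^{A_i\tau}$ is at least
$\delta e^{-\tau}\min\set{1,\tau}$. Split the sojourns into groups of $L+1$. In each
group, follow the better coordinate for $L$ sojourns, and use the last sojourn to
pass to the better coordinate of the next group. The law of large numbers gives
\[
 (L+1)(d+1)\lambda(\delta)\ge c\sqrt L-\log(1/\delta)-C .
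\]
Taking $L$ to be a large multiple of $\log^2(1/\delta)$, rounded to an even integer,
we obtain
\begin{equation}\label{eq:sharp}
 \lambda(\delta)-\lambda(0)\ge\frac c{\log(1/\delta)} .
\end{equation}
Subtract $\varepsilon I$ from both modes, with $\varepsilon$ small. The uncoupled
system then has margin $\varepsilon$, and a constant coupling of size
$e^{-c/(2\varepsilon)}$ makes it unstable.

In Case 2, the parameter $\delta$ is an error in one fixed dwell time. Each round of
three sojourns multiplies the state by $e^{\delta\Sigma}e^{\pm D}$, with independent
fair signs. Again $\lambda(0)=0$. Since $e^{\delta\Sigma}\ge I+\delta\Sigma$
entrywise, following the better coordinate in groups of $L$ rounds gives
\[
 (3+\delta)L\lambda(\delta)\ge c\sqrt L-\log(1/\delta),
\]
and \eqref{eq:sharp} follows as before. The logarithmic modulus is therefore optimal
already for independent products of two matrices. Adding decoupled, rapidly decaying
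coordinates extends both cases to every $n\ge2$.

Case 2 also shows the effect of the random part of the dwell time. Without it, a
timing error $\delta$ shifts the exponent by order $1/\log(1/\delta)$. If instead
$\sigma_3>0$, Theorem~\ref{thm:mod}(a) bounds the shift caused by the same error by
$K\sqrt{\delta/\sigma_3}$.

\section{Conclusions}

We proved a uniform square-root bound on the overshoot of $b$-bounded switched
systems with fixed and random dwell times. It yields the optimal orders of the test
horizon, the stable moment and the admissible perturbation that correspond to a
given almost sure stability margin. It also yields the optimal uniform modulus of
continuity of the Lyapunov exponents, including the case of Markov products of
finitely many invertible matrices. The constant $K$ comes from a {\L}ojasiewicz
inequality and an induction on the dimension, and the proof gives no numerically
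useful value for it. Its true dependence on the dimension, sub-Gaussian bounds for
the lower tail of the growth, and the case of infinitely many modes are not settled
here.

\appendix

The two lemmas below were used in Section III.

\begin{lemma}\label{lem:gauge}
Let $H$ be a gauge with constant $\beta$, let $L\ge1$, and let $h,q\ge0$.

(a) Suppose that $\Pr_y\set{H(0,L)>h}\le1/2$ for all $y$, and put
$\bar h=h+\beta(1+\log L)$. Then
\[
 \E_ye^{H(0,L)/(4\bar h)}\le4\quad\text{for all }y,\qquad [H(0,L)]_4\le16\bar h .
\]

(b) Suppose that $H(0,RL)\le Q+2\max_{k<R}H(kL,(k+1)L)$, where
$\Pr_y\set{Q>q}\le1/4$ for all $y$. Then
\[
 [H(0,RL)]_4\le R^{1/3}[H(0,L)]_4+16q+16\beta(1+\log(RL)).
\]
\end{lemma}

\begin{IEEEproof}
(a) Put $T_0=0$ and $T_{j+1}=\min\set{l>T_j:H(T_j,l)>h}$, with
$\min\emptyset=\infty$. Let $\nu$ be the least $j$ with $T_j>L$. By the strong Markov
property, $\Pr\set{\nu>j}\le2^{-j}$, and hence $\E e^{\nu/2}<5$. Splitting $[0,L]$ at
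the times $T_j-1$ and $T_j$ gives
\[
 H(0,L)\le\nu h+\sum_{j=1}^{\nu-1}\beta(1+\xi_{T_j-1})\le\bar h(\nu+\Xi),\qquad
 \Xi=\sum_{k<L}(\xi_k-\log L)^+ .
\]
Here $\E e^{\Xi/2}=(1+1/L)^L\le e$. By the Cauchy--Schwarz inequality,
$\E e^{(\nu+\Xi)/4}\le\sqrt{5e}<4$. The moment bound follows from $u^4\le24e^u$ for
$u\ge0$.

(b) By Markov's inequality, the maximum exceeds $2R^{1/4}[H(0,L)]_4$ with probability
at most $1/16$. Apply (a) at the horizon $RL$ with $h=q+4R^{1/4}[H(0,L)]_4$, and note
that $64R^{1/4}=R^{1/3}$.
\end{IEEEproof}

\begin{lemma}\label{lem:small}
Fix $t,n,b$ and $\eta>0$. For $n\times n$ matrices $B_k,F_k$ with $\norm{B_k}\le b$
and vectors $u,x$, let
\[
 f(\xi_0,\ldots,\xi_{t-1})=u^Te^{B_{t-1}\xi_{t-1}}F_{t-1}\cdots e^{B_0\xi_0}F_0x,
 \qquad \norm f_*=\max_{\mathbf k\in\set{0,\ldots,n-1}^t}|\partial^{\mathbf k}f(0)| .
\]
If $\norm f_*=0$, then $f\equiv0$. Moreover, there is $c>0$, depending only on
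$t,n,b,\eta$, such that $\Pr\set{|f|<c\norm f_*}\le\eta$.
\end{lemma}

\begin{IEEEproof}
For a real monic polynomial $\chi$ of degree $n$, let $\phi_k(\cdot;\chi)$, $k<n$, be
the solution of $\chi(d/d\xi)\phi=0$ whose $k$th derivative at zero is one and whose
other derivatives of order below $n$ vanish there. Let $\chi_l$ be the characteristic
polynomial of $B_l$. The Cayley--Hamilton theorem gives
$e^{B_l\xi}=\sum_{k<n}\phi_k(\xi;\chi_l)B_l^k$. Hence
\[
 f=\sum_{\mathbf k}\partial^{\mathbf k}f(0)\prod_{l<t}\phi_{k_l}(\xi_l;\chi_l),
\]
which proves the first claim.

If the second claim fails, there are such functions $f_j$ with $\norm{f_j}_*=1$ and
$\Pr\set{|f_j|<1/j}>\eta$. Pass to a subsequence along which the coefficients
$\partial^{\mathbf k}f_j(0)$ and the polynomials $\chi_l$ converge. Then $f_j$
converges pointwise to an analytic function $f$ with $\norm f_*=1$. Fatou's lemma
gives $\Pr\set{f=0}\ge\eta$. This is impossible, since the zero set of a nonzero
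analytic function has Lebesgue measure zero.
\end{IEEEproof}

\end{document}
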